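# On the Identification of Instantaneous Dependence with Sliding-Window Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for latent causal processes with instantaneous effects assume that each frame is encoded on its own, although sequence encoders commonly read neighboring frames. We ask what remains identifiable when the true and learned maps may use any finite window of past and future frames. We assume that every latent component depends on its own past and that the log-densities of the mechanisms satisfy no algebraic differential equation, which is a generic condition. For arbitrary smooth encoders and decoders, the sparsest Markov network is then unique up to *retiming*: relabeling the components and delaying each by a fixed amount. Under a non-nesting condition, the simplest causal graph is unique in the same sense. The latent variables behave differently. Real-analytic maps identify them up to retiming and intimate neighbors, whereas smooth maps always admit an entangled solution. Finally, no particular edge can be certified as instantaneous. For first-order processes, the presence of some instantaneous edge can be certified exactly when one lies on a feedback loop.

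## 1 Introduction

Temporal causal representation learning seeks the latent variables behind a time series and the causal relations among them. When all relations are time-delayed, variation of the transition density identifies the variables (Yao et al., 2022). Instantaneous relations have been handled through interventions (Lippe et al., 2023), grouped observations (Morioka & Hyvärinen, 2024) and nonstationary noise (Yamada et al., 2026). IDOL (Li et al., 2025) instead uses a sparse Markov network over neighboring timestamps.

The theorems of IDOL let the estimate $\hat z_t$ depend only on the observation $x_t$. Its encoder and decoder, however, are described as convolutional networks acting on the sequence. This difference matters for instantaneous effects. If $z_{t,1}\to z_{t,2}$ and the encoder reports the second component one frame late, then the edge becomes $\hat z_{t-1,1}\to\hat z_{t,2}$. A decoder that looks one frame ahead still reconstructs the data exactly. Are such delays the only new ambiguity, and does any instantaneous dependence survive them?

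The usual proof cannot answer this. It removes the log-Jacobian of the change of variables by differentiating with respect to the previous frame. With a window, the log-Jacobian itself couples many frames, and it might cancel true interactions.

We use the fact that the Jacobian determinant is a *polynomial* in functions that each have a limited receptive field. A count of transcendence degrees shows that it cannot cancel a generic mechanism whose receptive field fits inside none of theirs. This identifies the graph with no restriction relating the window lengths to the transition lag.

## 2 Problem Setup

### 2.1 Generative Model with Sliding-Window Mixing

Let $V=\mathbb Z\times[n]$. A node $b=(t,i)$ belongs to *frame* $t$ and *channel* $i$, and $b+s=(t+s,i)$. The causal graph $G$ is a shift-invariant directed acyclic graph on $V$. Its edges $(t-\ell,i)\to(t,j)$ have lags $0\le\ell\le\tau$, and those of lag zero are instantaneous. The *family* of $b$ is $C_b=\{b\}\cup\mathrm{Pa}(b)$. By acyclicity, distinct nodes have distinct families.

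A *causal process* is a stationary process $z\in\mathbb R^V$ with

$$p(z_t\mid z_{<t})=\prod_{b\in\{t\}\times[n]}e^{F_b(z_{C_b})},\qquad F_b=\log p(z_b\mid z_{\mathrm{Pa}(b)}),$$

where the function $F_b$ is the same for all nodes of a channel. We write $E=\sum_bF_b$. This sum is formal, but each of its partial derivatives is a finite sum.

A *code* is a map of sequences of the form $g(z)_t=\gamma(z_{t-w},\dots,z_{t+w})$, with $w$ finite and $\gamma$ of class $C^\infty$. It is *analytic* if $\gamma$ is real analytic. The observations $x_t\in\mathbb R^{n_x}$ satisfy

$$x=g(z),\qquad \phi\circ g=\mathrm{id},$$

for codes $g$ and $\phi$. Examples include compositions of frame-wise diffeomorphisms, sensor delays and convolutional coupling layers.

### 2.2 Identifiability up to Retiming

We allow a wider class of estimates than causal processes. A stationary process $\hat z$ on $\hat V=\mathbb Z\times[\hat n]$ is *local* if there is a formal sum $\hat E=\sum_t\hat F(\hat z_{t-\hat\tau},\dots,\hat z_t)$, with $\hat F$ smooth, that has the following property. For every finite $\Lambda$, the conditional density of $\hat z_\Lambda$ given all other variables is proportional to the exponential of the sum of the terms involving $\Lambda$. Causal processes with smooth $F_b$ are local, as one sees by conditioning up to a finite horizon and letting the horizon grow.

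An *estimate* is a local process $\hat z$ together with codes $\hat g,\hat\phi$ such that $\hat\phi\circ\hat g=\mathrm{id}$ and $\hat g(\hat z)$ has the law of $x$. Its Markov network $\hat{\mathcal M}$ joins $u\ne v$ when $\partial_u\partial_v\hat E\not\equiv0$. This is the cross-derivative criterion for conditional dependence (Lin, 1997). The true network $\mathcal M$ is defined from $E$ in the same way.

**Definition 1 (Retiming).** A retiming is a bijection $\sigma(t,i)=(t+s_i,\pi(i))$, where $\pi$ is a permutation and $s_i\in\mathbb Z$. It changes the lag $\ell$ of an edge from channel $i$ to channel $j$ into $\ell+s_j-s_i$.

## 3 Identification Results

Theorem 1 relates the true mechanisms to an arbitrary estimate. Theorem 2 and Proposition 1 then treat the Markov network and the variables. Theorem 3 identifies the causal graph, and Corollary 2 describes what this means for instantaneous edges.

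### 3.1 Relationships between True Mechanisms and Estimated Variables

We make three assumptions, all on the true process.

- **A1 (Smoothness and Positivity).** Every $F_b$ is finite and $C^\infty$.
- **A2 (Algebraic Variability).** There is a path, constant in time, at which the Taylor series of each $F_b$ satisfies no algebraic differential equation. That is, no nonzero polynomial over $\mathbb Q$ in finitely many partial derivatives of this series, including the series itself, is zero.
- **A3 (Self-Dependence).** Every channel $i$ has an edge $(t-\ell,i)\to(t,i)$ for some $\ell\ge1$.

Assumption A2 concerns each mechanism separately. Appendix C shows that it holds almost surely after an arbitrarily small random perturbation of a Gaussian model.

Put $H=\phi\circ\hat g$. By Lemma 1 in Appendix B, $\hat n=n$ and $H$ is an invertible code, so we may write $z=H(\hat z)$. After translating the channels, the path in A2 is $0$ and $H(0)=0$.

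The *receptive field* $R_b\subset\hat V$ is the set of variables that occur in the Taylor series of $H_b$ at $0$. For analytic codes, it is exactly the set of variables on which $z_b$ depends. Write $R(C)=\bigcup_{b\in C}R_b$ and $\partial_U=\prod_{u\in U}\partial_u$.

**Theorem 1 (Interactions Cannot Be Hidden).** *Under A1–A3, every estimate has the following properties.*

*(i) There is a retiming $\sigma$ with $\sigma(b)\in R_b$ for all $b$.*

*(ii) For every true family $C$, there is a finite $U\supseteq R(C)$ with $\partial_U\hat E\not\equiv0$. Hence $R(C)$ is a clique of $\hat{\mathcal M}$. If the estimate is a causal process, $R(C)$ lies in one of its families.*

**Proof Sketch.** Take a family whose receptive field $U$ is maximal. By A3, no single $z_b$ depends on all of $U$. If $\partial_U\hat E$ vanished, the estimated log-density and the Jacobian would be built from finitely many functions, each missing a variable of $U$. Differentiating along a grid of directions then gives more equations on the mechanism than these functions have free values. The surplus contradicts A2. The full proof is in Appendix B.3.

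Throughout the rest of the paper, $\sigma$ is the retiming from (i). A first consequence needs no sparsity.

**Corollary 1 (Reduction to Frame-wise Mixing).** *Assume A1 and A2, and that every channel has a self-edge of lag $\tau\ge1$. If the codes are analytic and $\hat\tau\le\tau$, then $H$ is a frame-wise diffeomorphism followed by a retiming.*

Indeed, $R_b\cup(R_b+\tau)$ is a clique, so its frames differ by at most $\tau$. Thus each $R_b$ lies in a single frame.

### 3.2 Identification of the Markov Network and Latent Variables

**Definition 2 (Intimate Neighbors; Zhang et al., 2024).** Let $\mathcal N[b]$ consist of $b$ and its neighbors in $\mathcal M$. Set $\Psi(b)=\{c\ne b:\mathcal N[b]\subseteq\mathcal N[c]\}$.

An estimate is *sparsest* if its Markov network has the fewest edges per time step among all estimates.

**Theorem 2 (Identification of the Network and Variables).** *Assume A1–A3.*

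*(i) The true model is sparsest. For every sparsest estimate, $\sigma$ is an isomorphism from $\mathcal M$ to $\hat{\mathcal M}$.*

*(ii) If the estimate is sparsest and all codes are analytic, then $z_b$ is a function of the variables $\hat z_{\sigma(c)}$ with $c\in\{b\}\cup\Psi(b)$. If all $\Psi(b)$ are empty, there are diffeomorphisms $h_i$ of $\mathbb R$ with*
$$z_{t,i}=h_i(\hat z_{t+s_i,\pi(i)}).$$

*(iii) If some $\Psi(b)$ is nonempty, there is a sparsest estimate with linear $H$ that is not of this form.*

Part (i) holds for all smooth codes. Part (ii) fails for them, whatever the mechanisms are.

**Proposition 1 (Smooth Codes Do Not Identify the Variables).** *Let $n\ge2$ and $\tau\ge1$, and assume only A1. There is a code $K$ whose inverse is a code, both with window radius $\tau$, such that $K(z)$ has the law of $z$ and $K(z)_{t,1}$ depends on both $z_{t,1}$ and $z_{t,2}$.*

**Discussion.** The encoder $K\circ\phi$ produces exactly the true latent distribution. No penalty on the latent dynamics can reject it, and no variability assumption can exclude it. It alters a frame only when the neighboring frames show a prescribed pattern. An analytic map cannot be switched off on an open set in this way. Smooth window encoders therefore determine the network without determining the variables at its nodes.

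### 3.3 Identification of the Causal Graph

Call a causal estimate *simplest* if its $n$ in-degrees, sorted in decreasing order, are lexicographically minimal among causal estimates. Equivalently, it minimizes $\sum_i q^{\text{in-degree of }i}$ for all large $q$. This sum is proportional to the number of parameters of a $q$-level discretization.

**Theorem 3 (Identification of the Causal Graph).** *Assume A1–A3 and*

- **A4 (Non-nested Families).** *No family of $G$ is contained in another.*

*Then, for every simplest causal estimate, $\sigma$ is an isomorphism of directed graphs from $G$ to $\hat G$. The graphs of simplest estimates are exactly the retimings of $G$ with nonnegative lags. If the codes are analytic, $z_b$ depends only on those $\hat z_{\sigma(c)}$ for which $c$ belongs to every family containing $b$.*

The *summary graph* has the channels as nodes, and one edge of lag $\ell$ from $i$ to $j$ whenever $(t-\ell,i)\to(t,j)$.

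**Corollary 2 (Identifiable Instantaneous Dependence).** *Assume A1–A4.*

*(i) Every instantaneous edge is time-delayed in some simplest estimate.*

*(ii) All simplest estimates contain an instantaneous edge if and only if some directed cycle of the summary graph has total lag smaller than its number of edges. For $\tau=1$, this means that some instantaneous edge lies on a directed cycle.*

**Discussion.** Suppose that the only delayed parent of each variable is its own previous value, and let the instantaneous graph be any acyclic graph, however dense. Then A3 and A4 hold, and $C_b\cap C_{b+1}=\{b\}$. Under A1 and A2, the simplest analytic estimates recover every variable and every edge up to retiming. Yet one of them has no instantaneous edge at all.

For the instantaneous chain used in datasets C and F of Li et al. (2025), the delays $s_i=i$ give a first-order, purely time-delayed model. Adding one lag-one edge from the end of the chain to its start makes instantaneous dependence unavoidable among simplest estimates.

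### 3.4 Comparison with Existing Results

| | Instantaneous effects | No auxiliary variable | Mixing with memory | Look-ahead |
|---|---|---|---|---|
| Yao et al. (2022) | ✗ | ✓ | ✗ | ✗ |
| Chen et al. (2024) | ✗ | ✓ | ✓ | ✗ |
| Li et al. (2025) | ✓ | ✓ | ✗ | ✗ |
| Yamada et al. (2026) | ✓ | ✗ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

The closest result on mixing with memory is CaRiNG (Chen et al., 2024). It uses past-only windows and conditionally independent components, and its main theorem is stated for a transition lag exceeding the memory of the mixing. We need none of these conditions. In exchange, we assume self-dependence, and we require algebraic independence of derivatives where earlier work requires linear independence.

## 4 Conclusion

For generic self-dependent mechanisms, retiming is the only ambiguity that sliding windows add to the sparsest Markov network and, under A4, to the simplest causal graph. Recovering the variables requires a further restriction on the codes, and analyticity suffices.

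There are three main limitations. Assumption A2 excludes exactly Gaussian and exactly additive-noise mechanisms. The mixing must have a finite-window inverse. Finally, the results concern population distributions and combinatorial sparsity criteria, so they give no guarantee for training with an $L_1$ penalty.

## Appendix A. Related Works

**Mixing across time.** Separating independent sources from linear convolutive mixtures is a classical problem (Yellin & Weinstein, 1994). Efe & Ozakin (2026, Proposition A.6) bound the filter length of a linear map between Markov fields under a curvature condition. This is a linear relative of Corollary 1.

**Sparse Markov networks.** The passage from Theorem 1 to Theorem 2 adapts the permutation and intimate-neighbor arguments of Zhang et al. (2024) and Li et al. (2025). The shears in Theorem 2(iii) appear for Gaussian graphical models in Draisma et al. (2013).

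**Other sources of ideas.** Counting derivatives to rule out superpositions of functions of fewer variables goes back to Hilbert (1902) and Ostrowski (1920). Lemma 2 is a standard type of statement in differential algebra (Kolchin, 1973). Proposition 1 combines the marker method of symbolic dynamics (Hedlund, 1969; Boyle et al., 1988) with measure-preserving maps as used by Hyvärinen & Pajunen (1999). Retiming and the cycle criterion used in Corollary 2 come from circuit design (Leiserson & Saxe, 1983).

## Appendix B. Proofs

### B.1 Change of Variables

Codes preserve $T$-periodic paths. Write $H^T$ for the restriction of $H$ to these paths, and $J$ for its Jacobian matrix. Write $E^T$ and $\hat E^T$ for the sums over one period.

**Lemma 1.** *Under A1, the codes $H=\phi\circ\hat g$ and $K=\hat\phi\circ g$ are mutually inverse, $H(\hat z)$ has the law of $z$, and $\hat n=n$. For all large $T$,*

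$$\hat E^T=E^T\circ H^T+\log|\det J|+\text{constant}.\tag{1}$$

*Proof.* The statement about the law is immediate. The map $g\circ\phi$ fixes $x$, so it fixes $\hat g(\hat z)$ almost surely. Hence $K(H(\hat z))=\hat z$ almost surely. Finite marginals of a local process have full support, so continuity gives $K\circ H=\mathrm{id}$. By symmetry $H\circ K=\mathrm{id}$. Thus $H^T:\mathbb R^{\hat nT}\to\mathbb R^{nT}$ is a diffeomorphism, and $\hat n=n$.

Fix $u\in\hat V$ and put $X_b=(\partial_uH_b)\circ K$. Only finitely many $X_b$ are nonzero, and the sums below run over these $b$. Choose a finite $\Lambda\subset V$ containing these nodes and all arguments of $X_b$, $\partial_bE$, $K_u$ and $(\partial_u\hat E)\circ K$.

Let $\psi\in C_c^\infty(\mathbb R^\Lambda)$. Since $K_u$ is bounded on the support of $\psi$, the function $\psi\circ H$ has bounded support in $\hat z_u$. Also $\partial_u(\psi\circ H)=(\sum_bX_b\partial_b\psi)\circ H$. Take expectations of both sides, and integrate by parts against the one-variable conditional densities of $\hat z$ and $z$, respectively. All integrands are bounded, and we obtain

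$$\mathbb E\big[\psi\cdot(\partial_u\hat E)\circ K\big]=\mathbb E\Big[\psi\sum_b(X_b\,\partial_bE+\partial_bX_b)\Big].$$

Since $\psi$ is arbitrary and $z_\Lambda$ has full support, at every path we have

$$\partial_u\hat E=\sum_b\partial_uH_b\cdot(\partial_bE)\circ H+\sum_{b,v}\partial_u\partial_vH_b\cdot(\partial_bK_v)\circ H.$$

Evaluate this on a $T$-periodic path, with $T$ larger than all window lengths. The last sum becomes $\operatorname{tr}(J^{-1}\partial_uJ)=\partial_u\log|\det J|$. So the two sides of (1) have the same gradient. ∎

### B.2 Eliminating Functions of Fewer Variables

**Lemma 2.** *Consider a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_d$. Let each of its elements $f_1,\dots,f_L$ be annihilated by at least one $\partial_j$. Suppose the derivatives of an element $F$ of order at most $M$ are algebraically dependent over $\mathbb Q(f_1,\dots,f_L)$. Then its derivatives of order at most $M'$ are algebraically dependent over $\mathbb Q$, for some $M'$ depending only on $d,L,M$.*

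*Proof.* Order multi-indices by degree and then lexicographically, and write $\prec$ for this order. For some $\beta$ with $|\beta|\le M$, the element $\partial^\beta F$ is algebraic over the field generated by the $f_l$ and the $\partial^\alpha F$ with $\alpha\prec\beta$.

If $y$ is algebraic over $\mathbb Q(y_1,\dots,y_k)$, then differentiating its minimal polynomial shows that $\partial_jy$ is algebraic over the field generated by the $y_l$ and $\partial_jy_l$. Consequently $\partial^{\beta+\gamma}F$ is algebraic over the field generated by the derivatives of the $f_l$ of order at most $|\gamma|$ and the $\partial^\alpha F$ with $\alpha\prec\beta+\gamma$.

By induction along $\prec$, all derivatives of $F$ of order at most $M'$ are algebraic over the field generated by the following derivatives of order at most $M'$:

- the nonzero derivatives of the $f_l$, of which there are at most $L(M'+1)^{d-1}$;
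- the $\partial^\alpha F$ with $\alpha_j<\beta_j$ for some $j$, of which there are at most $M(M'+1)^{d-1}$.

For large $M'$, the total is less than $\binom{M'+d}{d}$, the number of derivatives of $F$ of order at most $M'$. ∎

### B.3 Proof of Theorem 1

**Part (i).** The derivative of $H$ at $0$ is a finite convolution. It is represented by an $n\times n$ matrix of Laurent polynomials in the shift, and the derivative of $K$ inverts it. Its determinant is therefore nonzero, so some permutation $\pi$ has all entries $(i,\pi(i))$ nonzero. Choosing a nonzero coefficient in each of these entries gives the delays $s_i$.

**Part (ii).** Fix a true family $C_0$.

**Step 1: A maximal family.** Receptive fields are nonempty, have bounded size, and satisfy $R_{b+s}=R_b+s$. Among families $C$ with $R(C)\supseteq R(C_0)$, choose one maximizing the pair $(|R(C)|,|C|)$ lexicographically. Write $C=C_{b_0}$, $F=F_{b_0}$, $U=R(C)$ and $r=|U|$. Then:

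- **(a)** No $R_b$ contains $U$. Otherwise A3 gives a family containing $b$ and $b+\ell$ for some $\ell\geq 1$. Its receptive field contains $R_b\cup(R_b+\ell)\supsetneq R_b\supseteq U$, contradicting maximality. In particular $|C|\ge2$.
- **(b)** No other family contains $C$, again by maximality.

Suppose for a contradiction that $\partial_U\hat E\equiv0$. All the sets involved have bounded diameter. We may therefore fix $T$ so large that (1) holds, each of these sets embeds modulo $T$, statements (a) and (b) remain true modulo $T$, and $\partial_U\hat E^T=0$.

From now on, nodes are taken modulo $T$ and the superscript $T$ is dropped. We replace functions by their Taylor series at $0$ and work in the fraction field $\mathbb F$ of $\mathbb R[[\hat z]]$.

Every monomial of $\hat E$ misses a variable of $U$. Hence $\hat E=\sum_{u\in U}e_u$ with $\partial_ue_u=0$. Let $\mathcal L$ list the $e_u$ and all entries of $J$, and let $L=r+(nT)^2$ be its length. By (a), every member of $\mathcal L$ is annihilated by some $\partial_u$ with $u\in U$.

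**Step 2: A grid of directions.** Let $A=(\partial_uH_b)_{b\in C,\,u\in U}$. By the definition of $U$, no column $A_u$ is zero. The rows of $J$ indexed by $C$ are linearly independent and vanish outside $U$, so $A$ has rank $|C|\ge2$ over $\mathbb F$.

Put $m=2L+1$ and $N=m^r$. We claim there is a grid $\Gamma=\prod_{u\in U}\Gamma_u\subset\mathbb Q^U$, with $|\Gamma_u|=m$, whose $N$ images $Aa$ are pairwise linearly independent over $\mathbb F$.

To see this, treat the $rm$ grid values as indeterminates. If grid points $a,a'$ differ in coordinate $u$, then the indeterminate $a_u$ does not occur in $a'$. Its coefficient in $Aa\wedge Aa'$ is

$$\sum_{v\in U}a'_v\,A_u\wedge A_v,$$

which is nonzero because $A_u\ne0$ and $A$ has rank at least two. Finitely many nonzero polynomials over $\mathbb F$ are simultaneously nonzero at some rational point. This proves the claim.

**Step 3: A small field.** Let $D_a=\sum_{u\in U}a_u\partial_u$. Let $k_1\subset\mathbb F$ be the field generated over $\mathbb Q$ by

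$$D_a^jf,\qquad f\in\mathcal L,\quad a\in\Gamma,\quad 0\le j<2N.$$

If $\partial_uf=0$, then $D_a^jf$ does not depend on $a_u$. For fixed $f$ and $j$, it therefore takes at most $m^{r-1}=N/m$ values. Hence

$$\operatorname{trdeg}(k_1/\mathbb Q)\le 2LN^2/m<N^2.\tag{2}$$

For $a\in\Gamma$ and $1\le j<2N$, the field $k_1$ contains $D_a^j\hat E$, as well as

$$D_a^jH_b=\sum_{u\in U}a_uD_a^{j-1}\partial_uH_b\qquad\text{and}\qquad D_a^j\log|\det J|=D_a^{j-1}\frac{D_a\det J}{\det J}.$$

By (1), it also contains $D_a^j(E\circ H)$.

**Step 4: Too many equations.** Let $k_0$ be the field generated over $\mathbb Q$ by the elements $(\partial^\alpha F_b)\circ H$ with $b\ne b_0$ and $1\le|\alpha|<2N$. Put $\theta_\alpha=(\partial^\alpha F)\circ H$ for $1\le|\alpha|<2N$, and let $Q$ be the number of these multi-indices.

Let $a\in\Gamma$ and $1\le j<2N$. By the chain rule, $D_a^j(F_b\circ H)$ lies in the compositum $k_0k_1$ for $b\ne b_0$. Subtracting these terms from $D_a^j(E\circ H)$ shows that

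$$D_a^j(F\circ H)=\sum_{|\alpha|=j}\frac{j!}{\alpha!}(Aa)^\alpha\theta_\alpha+\sum_{1\le|\alpha|<j}c_{j,a,\alpha}\theta_\alpha\ \in\ k_0k_1,\tag{3}$$

where all the coefficients lie in $k_1$.

For each $j\ge N$, the $N$ vectors $((Aa)^\alpha)_{|\alpha|=j}$ are linearly independent. Indeed, by Step 2, for each $a$ some product of $j$ linear forms is nonzero at $Aa$ and vanishes at every other $Aa'$.

The system (3) is block triangular in $|\alpha|$. Taking $N\le j<2N$ and $a\in\Gamma$ thus gives $N^2$ independent linear equations over $k_0k_1$ in the $\theta_\alpha$. Together with (2), this yields

$$\operatorname{trdeg}(k_0(\theta)/k_0)\le\operatorname{trdeg}(k_0k_1/k_0)+(Q-N^2)<Q.$$

So the $\theta_\alpha$ are algebraically dependent over $k_0$.

**Step 5: The contradiction.** Composition with $H$ is an isomorphism of power series rings. Undoing it, the derivatives of $F$ are algebraically dependent over a field generated by finitely many derivatives of the other $F_b$. By (b), each of these generators is annihilated by $\partial/\partial z_c$ for some $c\in C$. Lemma 2, applied with the derivations indexed by $C$, now contradicts A2.

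Thus $\partial_U\hat E\not\equiv0$. In particular $\partial_u\partial_v\hat E\not\equiv0$ for all distinct $u,v\in U$. For a causal estimate, $\hat E$ is a sum of functions of its families, so one family must contain $U$. ∎

### B.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* (i) An edge $\{b,b'\}$ of $\mathcal M$ lies in a family $C$. Both $\sigma(b)$ and $\sigma(b')$ belong to the clique $R(C)$. Hence $\sigma$ embeds $\mathcal M$ into $\hat{\mathcal M}$ for every estimate. Since $\sigma$ commutes with the shift, the true model is sparsest, and equal edge counts force an isomorphism.

(ii) Suppose $\sigma(c)\in R_b$, and let $b'\in\mathcal N[b]$. Some family $C$ contains $b$ and $b'$, so the clique $R(C)$ contains $\sigma(c)$ and $\sigma(b')$. By (i), $b'\in\mathcal N[c]$. Thus $c\in\{b\}\cup\Psi(b)$.

An analytic function on Euclidean space depends only on the variables occurring in its Taylor series, which gives the first claim. If all $\Psi(b)$ are empty, $H$ acts component-wise after retiming. Its components are diffeomorphisms because $H$ has a smooth inverse.

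(iii) Let $c\in\Psi(b)$. These nodes lie in different channels, since a finite nonempty set is not contained in a nontrivial translate of itself. Define $H$ by $z_{b+t}=\hat z_{b+t}+\hat z_{c+t}$ for all $t$, leaving the other channels unchanged. It acts on disjoint pairs of variables with determinant one. Hence $\hat z$ is local, with $\hat E=E\circ H$.

The term of a family $C$ now depends on $C\cup\{c+t:b+t\in C\}$. We check that this set is a clique of $\mathcal M$. The set $C$ is a clique, by Theorem 1 applied to the true model. Each added node $c+t$ therefore satisfies $C\subseteq\mathcal N[b+t]\subseteq\mathcal N[c+t]$. For two added nodes, this gives $c+t\in\mathcal N[b+t']\subseteq\mathcal N[c+t']$. So $\hat{\mathcal M}\subseteq\mathcal M$, and the estimate is sparsest. ∎

*Proof of Proposition 1.* Let $B\subset\mathbb R^n$ be an open ball. Choose a nonzero $\psi\in C_c^\infty(B)$ and a nonzero smooth $\chi\ge0$ that vanishes on $B$. Let $E_t$ be the sum of the $F_b$ whose families meet frame $t$. With the other frames fixed, define a vector field in $z_t$ by

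$$Y_t=\Big(\prod_{0<|s|\le\tau}\chi(z_{t+s})\Big)\,e^{-E_t}\,\big(\partial_2\psi(z_t),-\partial_1\psi(z_t),0,\dots,0\big).$$

It has compact support in $B$ and satisfies $\operatorname{div}(e^{E_t}Y_t)=0$. Its flow thus preserves the conditional law of $z_t$ given the other frames. Let $K_t$ update frame $t$ by the time-$\lambda$ flow, and let $K$ make all these updates simultaneously. Then $K$ is a code with window radius $\tau$.

Call $t$ *active* if $z_t\in B$ and $\chi(z_{t+s})>0$ for all $0<|s|\le\tau$. Only active frames move, and they stay in $B$. Hence the set of active times is unchanged by any update. No other frame within distance $\tau$ of an active frame moves.

It follows that the time-$(-\lambda)$ construction inverts $K$. It also follows that, on any finite set of frames, $K$ agrees with a finite composition of the law-preserving maps $K_t$. So $K$ preserves the law of $z$.

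Finally, $\partial_2(e^{-E_t}\partial_2\psi)\not\equiv0$, since otherwise compact support would force $\psi=0$. For small $\lambda\ne0$, there is therefore a path at which $K(z)_{t,1}$ has nonzero derivatives in both $z_{t,1}$ and $z_{t,2}$. ∎

### B.5 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Identify $\hat V$ with $V$ through $\sigma$. By Theorem 1, each true family $C$ satisfies $C\subseteq R(C)\subseteq\hat C$ for some estimated family $\hat C$.

**Step 1: The families agree.** We use downward induction on the size $k$. Suppose both graphs have the same families of size greater than $k$. By A4, a true family of size $k$ lies in none of these, so it is itself an estimated family. Lexicographic minimality allows the estimate no more families of size $k$ per time step than the true graph has. The families of size $k$ therefore agree as well.

Now A4 also gives $R(C)=C$ for every family. Hence $R_b\subseteq\bigcap_{C\ni b}C$, which proves the statement about analytic codes.

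**Step 2: The directions agree.** Define a bijection $\rho$ of $V$ by $C_b=\hat C_{\rho(b)}$. Suppose $\rho(b)\ne b$, and put $b_k=\rho^k(b)$. Consecutive terms are distinct, so $b_{k+1}\to b_k$ in $G$ and $b_k\to b_{k+1}$ in $\hat G$.

Since $G$ is acyclic and frames are finite, the true time of $b_k$ tends to $-\infty$. Its estimated time never decreases. This is impossible, because the two times differ by at most $\max_i|s_i|$. So $\rho$ is the identity and the graphs agree.

**Step 3: All admissible retimings occur.** Take a retiming with nonnegative lags. Order the nodes by their new times, and topologically within each new frame. This is a topological order of $G$ at bounded distance from the original time order. Each variable therefore keeps its mechanism as its conditional law given its predecessors. The retimed process is causal, has the same in-degrees, and is related to $z$ by invertible linear codes. By Step 1 the true in-degrees are minimal, so this is a simplest estimate. ∎

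*Proof of Corollary 2.* (i) Let $i\to j$ be instantaneous. Let $D$ consist of $j$ and all channels reachable from it along instantaneous edges. By acyclicity, $i\notin D$. Delay exactly the channels of $D$ by one frame. Edges leaving $D$ had lag at least one, so all lags remain nonnegative. The chosen edge now has lag one.

(ii) Retiming preserves the total lag of each directed cycle. If this total is smaller than the number of edges, the cycle always contains an edge of lag zero.

Otherwise, give each edge the weight $\ell-1$. No cycle has negative weight, so the minimum weight $d_j$ of a walk ending at $j$, including the empty walk, is finite. Every edge from $i$ to $j$ satisfies $d_j\le d_i+\ell-1$. The delays $s_i=-d_i$ then make every lag at least one. ∎

## Appendix C. Discussion of Assumptions

**A2 is generic.** Fix any graph. For each channel, start from a conditionally Gaussian log-density $F^0$ with smooth bounded mean and log-variance. Write its arguments as $y=(y_1,\dots,y_d)$, with $y_1$ the child. Draw independent $\eta_\alpha$ uniformly from $[-1,1]$, and for any $\delta>0$ set

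$$\tilde F=F^0+\delta\sum_{\alpha\in\mathbb N_0^d}\eta_\alpha\prod_j\big(\tfrac12\tanh y_j\big)^{\alpha_j},\qquad F=\tilde F-\log Z,\qquad Z=\int e^{\tilde F}dy_1.$$

The perturbation and each of its derivatives are bounded. Thus $Z$ is smooth, A1 holds, and Doeblin's condition gives a stationary process.

The Taylor coefficients of $\tilde F$ at $0$, up to any fixed order, are an invertible triangular affine function of the $\eta_\alpha$ up to that order. They have a joint density, so they are almost surely algebraically independent over $\mathbb Q$.

An algebraic differential equation for $F$ would give a relation among the derivatives of $\tilde F$ over a field generated by finitely many derivatives of $\log Z$. These are annihilated by $\partial_1$. Lemma 2 would then give a relation over $\mathbb Q$, and evaluating it at $0$ yields a contradiction. Hence A2 holds almost surely.

For fixed $n$ and fixed bounds on the lags and windows, the proof of Theorem 1 uses A2 only up to a bounded order. In that case a sufficiently long finite truncation of the perturbation also works.

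**A2 cannot simply be dropped.** Let $S$ be the backshift, let $*$ replace $S$ by $S^{-1}$, and put $p_i=1-a_iS$ with $0<|a_i|<1$. Consider two independent Gaussian autoregressions for which $p_iz_{\cdot,i}$ is standard white noise. For small $\delta>0$, the Fejér–Riesz theorem gives a real polynomial $h$ with $hh^*+\delta^2p_1p_1^*p_2p_2^*=1$. The filter

$$K=\begin{pmatrix}h&\delta p_2p_2^*\\-\delta p_1p_1^*&h^*\end{pmatrix}$$

has determinant one, so its inverse is also a finite filter. With $P=\operatorname{diag}(p_1,p_2)$, the matrix $PKP^{-1}$ is unitary on the unit circle. Thus $K$ preserves the law of the process while mixing its channels, although A1, A3 and A4 hold and all intimate sets are empty.

**A3 cannot simply be dropped.** Suppose $z_{t,2}=f(z_{t,1},\epsilon_t)$ has no children, where $\epsilon_t$ is Gaussian noise and the smooth function $f$ is a diffeomorphism in its second argument. Replacing $z_{t,2}$ by $\epsilon_t$ is an invertible code. It deletes the edge between the two channels, however generic $f$ is.
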